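# Completing the Square: A Short Analysis of Adaptive SGD Beyond Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly AdaGrad-Norm finds an approximate stationary point of a non-convex $(L_0,L_1)$-smooth function when the gradient noise has affine variance. Faw, Rout, Caramanis and Shakkottai (COLT'23) obtained the rate $\widetilde O(1/\sqrt T)$ when the multiplicative noise parameter satisfies $\sigma_1<1$, and for every $\sigma_1$ on polynomially bounded objectives.

We derive both results from one short argument. Its main step writes the inner product of the true and stochastic gradients as a sum of positive terms minus a square. Because step sizes decrease, the square can be charged at the previous step size. The positive terms then control both the number of iterations and the growth of the AdaGrad denominator. This removes the bias estimate and the second stage of the simplest earlier proof we know, due to Wang, Zhang, Ma and Chen. The argument covers every $\sigma_1$ and all step sizes allowed in the two original theorems, and it matches or improves their bounds up to absolute constants.

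## 1 Introduction

Stochastic gradient descent searches for a stationary point of an objective $F$ through the updates

$$w_{t+1}=w_t-\eta_t g_t, \tag{SGD}$$

where $g_t$ is a random estimate of $\nabla F(w_t)$. Classical theory [GL13, BCN18] gives an $O(1/\sqrt T)$ rate for the squared gradient norm under three conditions: (a) $\nabla F$ is Lipschitz, (b) $F$ is bounded below, and (c) the estimate $g$ at each point $w$ satisfies

$$\mathbb E g=\nabla F(w),\qquad \mathbb E\|g-\nabla F(w)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w)\|^2. \tag{Affine-var}$$

Condition (a) already fails for $F(w)=w^4$. Zhang et al. [ZHSJ20] proposed letting the curvature grow with the gradient:

$$\|\nabla^2F(w)\|\le L_0+L_1\|\nabla F(w)\|. \tag{Generalized-smooth}$$

This condition is useful over distances of order $1/L_1$. It therefore suits AdaGrad-Norm, whose steps have bounded length. The difficulty is that AdaGrad-Norm computes $\eta_t$ from $g_t$, so the expected update can point uphill.

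Faw et al. [FRCS23] proved that the algorithm nevertheless converges at rate $\widetilde O(1/\sqrt T)$. Wang et al. [WZMC23] concurrently gave a shorter proof of this rate. Both proofs have two stages. The first estimates the bias of the update and bounds a step-size-weighted sum of squared gradients. The second shows that the step sizes are not too small, so that the weights can be removed.

### 1.1 Contributions

Our main tool is a weighted completion of the square, identity (3) below. It handles the correlation between $\eta_t$ and $g_t$ by monotonicity. It also leaves a positive multiple of $\|g_t\|^2$ in the descent inequality, and this term does the work of the second stage.

(a) **A one-stage proof.** We sum one descent inequality and apply Markov's inequality once. The proof uses no Hölder inequality, no separate moment bound for the AdaGrad denominator, and no self-bounding inequality. Appendices A and B contain all of it.

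(b) **The main theorem at full strength.** Theorem 1 contains the $\sigma_1<1$ theorem of [FRCS23], including its step-size range and its dependence on every parameter, up to absolute constants. It also allows $\sigma_1\ge1$.

(c) **Polynomially bounded objectives.** Changing three parameters in the same proof gives Theorem 3 and the second main theorem of [FRCS23].

## 2 Related Works

**AdaGrad step sizes.** AdaGrad is due to [DHS11, MS10], and its scalar version to [SM10]. Ward et al. [WWB20] analyzed the non-convex case by comparing the step size with a predictable proxy. Faw et al. [FTCMSW22] extended this approach to unbounded gradients and affine variance. Under uniform smoothness, Jin et al. [JWW24] obtained a rate in expectation, and hence linear dependence on the inverse failure probability. Stronger tail assumptions on the noise give polylogarithmic dependence [AK23, HL24]. The recent analyses [Liu26, Jia26] treat heavy tails but assume uniform smoothness.

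**$(L_0,L_1)$-smoothness with affine variance.** The proof in [FRCS23] controls the step sizes through a recursively defined stopping time. For $\sigma_1\ge1$, it also matches "bad" iterations with "good" ones and bounds the moments of the number of bad iterations.

The closest work to ours is [WZMC23], which allows every $\sigma_1$ when $\eta L_1<1/(64(1+\sigma_1^2))$. In the notation of Section 3, its first stage bounds the bias by the Cauchy–Schwarz, Young and conditional Hölder inequalities. It then telescopes the auxiliary function $G_t^2/b_t$. The resulting estimate still contains $\mathbb E\log b_T$, so a second stage bounds $\mathbb Eb_T$ and removes the weights. That result does not contain the theorem of [FRCS23]: its step-size range is narrower for small $\sigma_1$, and its constants grow polynomially in $1/b_0$.

**Ideas used here.** With weight $1$, identity (3) is the polarization identity familiar from descent lemmas such as [LBZR21, Lemma 2]. Weights based on the conditional second moment appear in the Young inequalities of [DBBU22]. Using the previous denominator and summing the decrements of the step size is the idea of [WZMC23]. Our Lemma 6 combines it with the comparison to nearby earlier gradients from [FTCMSW22, FRCS23].

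Adding a constant to the denominator in the analysis follows [WWB20, Liu26]. Stopping at the first approximately stationary iterate is standard [CS18], and [FRCS23] also stops when the accumulated gradients become large. Our contribution is the use of (3) to merge the two stages.

## 3 Problem Setting

Let $F:\mathbb R^d\to\mathbb R$ be differentiable and fix $w_1$. Write $\mathcal F_t=\sigma(g_1,\dots,g_t)$ and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The four assumptions are those of [FRCS23], and they hold throughout. The second is the first-order form of (Generalized-smooth) from [ZJFW20].

**Assumption 1 (Lower bound).** $F\ge F^*>-\infty$.

**Assumption 2 ($(L_0,L_1)$-smoothness).** Whenever $\|w-w'\|\le1/L_1$,
$$\|\nabla F(w)-\nabla F(w')\|\le(L_0+L_1\|\nabla F(w')\|)\,\|w-w'\|.$$

**Assumption 3 (Unbiasedness).** $\mathbb E_{t-1}g_t=\nabla F(w_t)$.

**Assumption 4 (Affine variance).** $\mathbb E_{t-1}\|g_t-\nabla F(w_t)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(w_t)\|^2$.

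For parameters $\eta,b_0>0$, AdaGrad-Norm is

$$b_t^2=b_{t-1}^2+\|g_t\|^2,\qquad w_{t+1}=w_t-\frac{\eta}{b_t}g_t. \tag{AG-Norm}$$

Put $\Delta=F(w_1)-F^*$, $K=1+\sigma_1^2$, and
$$\nabla_t=\nabla F(w_t),\qquad G_t=\|\nabla_t\|,\qquad V_t=\sigma_0^2+\sigma_1^2G_t^2,\qquad r_t=\|g_t\|/b_t.$$
Step $t$ has length $\eta r_t\le\eta$. Assumptions 3 and 4 give

$$\mathbb E_{t-1}\|g_t\|^2\le G_t^2+V_t=\sigma_0^2+KG_t^2. \tag{1}$$

The symbol $\lesssim$ hides only absolute constants.

## 4 Convergence of AdaGrad-Norm under $(L_0,L_1)$-smoothness

The first result holds at every noise level.

**Theorem 1.** *Suppose $\eta L_1\le1/(2+8\sigma_1^2)$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\min_{t\le T}G_t^2\ \lesssim\ \frac{\sigma_0H+\sigma_1^2\sqrt K\,R^2}{\delta\sqrt T}+\frac{b_0H}{\delta T}+\frac{KH^2}{\delta^2T}, \tag{2}$$

*where*
$$H=\frac\Delta\eta+(\sigma_0+\eta L_0)\log\Big(e+\frac{T(\sigma_0^2+KG_1^2)}{b_0^2}\Big),\qquad R=2G_1+(2+8\sigma_1^2)\eta L_0.$$

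Larger step sizes are possible on the following class, introduced in [FRCS23].

**Definition 2.** $F$ is *$k$-polynomially bounded*, with $k\ge2$, $c_k\ge1$ and $c_k'>0$, if for all $w,w'$,
$$\|\nabla F(w)\|\le c_k\|\nabla F(w')\|+\max\{c_k'\|w-w'\|^{k-1},\,L_0\|w-w'\|\}.$$

**Theorem 3.** *Suppose $F$ is $k$-polynomially bounded and $\eta L_1\le1/\sqrt{3K}$. Then the conclusion of Theorem 1 holds with*
$$R=c_kG_1+\max\{c_k'(n\eta)^{k-1},\,L_0n\eta\},\qquad n=\lfloor1+2c_k^2\sigma_1^2\rfloor.$$

**Comparison with the original theorems.** Appendix C derives both theorems of [FRCS23, Section 4] term by term. In the $1/\sqrt T$ terms, factors between $\delta^{-2}$ and $\delta^{-5/2}$ improve to $\delta^{-1}$. The extra $\widetilde O(1/T)$ failure probability in their second theorem disappears.

**Small noise.** When $\sigma_0=\sigma_1=0$, the bound is $\widetilde O(1/T)$.

**Tuning.** The algorithm needs no knowledge of $L_0$, $\sigma_0$, $T$ or $\delta$. Any $b_0>0$ is allowed, and $1/b_0$ appears only inside a logarithm.

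## 5 Key technical ideas

Up to a second-order term, step $t$ decreases $F$ by $\eta\langle\nabla_t,g_t\rangle/b_t$. We would like to replace $b_t$ by the predictable quantity $b_{t-1}\le b_t$, but the numerator has no fixed sign. We therefore isolate a part of it that does. When $G_t>0$, put
$$p_t=\frac{G_t^2}{G_t^2+V_t},\qquad Q_t=\frac{\|\nabla_t-p_tg_t\|^2}{p_t}\ge0.$$
Expanding the square gives

$$2\langle\nabla_t,g_t\rangle=G_t^2+p_t\|g_t\|^2+V_t-Q_t. \tag{3}$$

The weight $p_t$ is chosen so that $\mathbb E_{t-1}Q_t\le V_t$. We change the denominator under $Q_t$ and nowhere else.

**Lemma 4 (Completing the square).** *Let $0<a_{t-1}\le a_t$ be random variables, with $a_{t-1}$ measurable with respect to $\mathcal F_{t-1}$. On $\{G_t>0\}$,*
$$\mathbb E_{t-1}\frac{2\langle\nabla_t,g_t\rangle}{a_t}\ \ge\ \mathbb E_{t-1}\left[\frac{G_t^2+p_t\|g_t\|^2}{a_t}-V_t\Big(\frac1{a_{t-1}}-\frac1{a_t}\Big)\right].$$

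If $\sigma_1=0$, the last term telescopes. In general, it suffices that the gradient cannot grow much in about $\sigma_1^2$ steps.

**Definition 5 (Window).** A *window* is a triple $(n,\kappa,D)$, where $\kappa\ge1$, $D\ge0$ and $n\ge2\kappa^2\sigma_1^2$ is a positive integer, such that
$$\|\nabla F(w)\|\le\kappa\|\nabla F(w')\|+D\qquad\text{whenever }\|w-w'\|\le n\eta.$$
Given a window, we set $R=\kappa G_1+D$.

**Lemma 6.** *Given a window, the following holds on every trajectory, for every $N$ and all $0<a_0\le\dots\le a_N$:*
$$\sum_{t\le N}V_t\Big(\frac1{a_{t-1}}-\frac1{a_t}\Big)\le\frac{\sigma_0^2+4\sigma_1^2R^2}{a_0}+\frac23\sum_{t\le N}\frac{G_t^2}{a_t}.$$

We apply these lemmas until the algorithm reaches a target accuracy or exceeds a fixed budget of squared stochastic gradients.

**Definition 7 (Stopping rule).** Fix $\epsilon\in(0,G_1)$, and put $\nu^2=\sigma_0^2+K\epsilon^2$ and $W_t=\sum_{s\le t}\|g_s\|^2$. Let $N$ be the largest $t\le T$ such that
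$$\min_{s\le t}G_s>\epsilon\qquad\text{and}\qquad W_{t-1}\le T\nu^2.$$

These conditions hold at $t=1$, and once one fails it fails at all later times. Hence $N\ge1$ and $\{t\le N\}\in\mathcal F_{t-1}$. From now on we take
$$a_t=b_t+c,\qquad c=\max\{\sigma_0,\ \epsilon/36\}.$$
The shift $c$ appears only in the analysis, where it keeps factors of $1/b_0$ out of the bound.

**Lemma 8 (Descent lemma).** *Given a window, if $\eta L_1\le1/\sqrt{3K}$, then*
$$Z:=\sum_{t\le N}\frac{G_t^2+p_t\|g_t\|^2}{a_t}\qquad\text{satisfies}\qquad\mathbb EZ\lesssim H+\frac{\sigma_1^2R^2}{a_0}.$$

### 5.1 Using the descent lemma

Suppose that no gradient falls below $\epsilon$. If the denominators stay small, the terms $G_t^2/a_t$ make $Z$ large. If they grow, the stochastic gradients that caused the growth make $Z$ large through the terms $p_t\|g_t\|^2/a_t$. So failure forces a deterministic lower bound on $Z$, and Markov's inequality gives the rate.

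**Proposition 9.** *Given a window, if $\eta L_1\le1/\sqrt{3K}$, then (2) holds with probability at least $1-\delta$, with $R=\kappa G_1+D$.*

Theorems 1 and 3 are two choices of window. Assumption 2 supplies one with $\kappa=2$, and Definition 2 supplies one with $\kappa=c_k$.

## A Auxiliary facts

Both facts are standard; see [ZJFW20] and [WWB20].

**Fact 10.** *If $\|w'-w\|\le1/L_1$, then*
$$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac12(L_0+L_1\|\nabla F(w)\|)\|w'-w\|^2.$$

*Proof.* Integrate the bound of Assumption 2 along the segment from $w$ to $w'$. ∎

**Fact 11.** *For every $N\ge1$, $\ \sum_{t\le N}r_t^2\le1+\log(b_{N-1}^2/b_0^2)$.*

*Proof.* Use $r_N\le1$, and $r_t^2=1-b_{t-1}^2/b_t^2\le\log(b_t^2/b_{t-1}^2)$ for $t<N$. ∎

The iterates $w_1,\dots,w_{T+1}$ lie in a fixed ball, on which $F$ and $\nabla F$ are bounded. Together with (1), this makes all expectations below finite.

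## B Proofs of the convergence theorems

### B.1 Deriving the descent inequality

*Proof of Lemma 4.* The variables $p_t$ and $V_t$ are $\mathcal F_{t-1}$-measurable. By (3), unbiasedness and (1),
$$\mathbb E_{t-1}Q_t=V_t-G_t^2+p_t\,\mathbb E_{t-1}\|g_t\|^2\le V_t.$$
Since $Q_t\ge0$ and $a_t\ge a_{t-1}$, we get $\mathbb E_{t-1}[Q_t/a_t]\le V_t/a_{t-1}$. Now divide (3) by $a_t$ and take conditional expectations. ∎

*Proof of Lemma 6.* If $t\le n$, comparing $w_t$ with $w_1$ gives $G_t\le R$. If $t>n$, compare $G_t$ with the smallest of $G_{t-n},\dots,G_{t-1}$. In both cases,
$$G_t\le R+\kappa\Big(\frac1n\sum_{s<t}G_s^2\Big)^{1/2}.$$
Using $(x+y)^2\le4x^2+\frac43y^2$ and $n\ge2\kappa^2\sigma_1^2$, we obtain
$$V_t\le\sigma_0^2+4\sigma_1^2R^2+\frac23\sum_{s<t}G_s^2.$$
Multiply by $1/a_{t-1}-1/a_t$ and sum over $t\le N$. The claim follows because, for each $s\ge0$, the multipliers with $t>s$ add up to at most $1/a_s$. ∎

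*Proof of Lemma 8.* Put $\ell=\eta L_1$, so that $\ell^2K\le1/3$, and let $t\le N$. Fact 10 gives
$$\frac2\eta\big(F(w_t)-F(w_{t+1})\big)+\eta L_0r_t^2\ \ge\ Y_t:=\frac{2\langle\nabla_t,g_t\rangle-\ell G_tr_t\|g_t\|}{b_t}.$$
Since $Y_t\ge-3G_tr_t$,
$$a_tY_t=b_tY_t+cY_t\ \ge\ 2\langle\nabla_t,g_t\rangle-\ell G_tr_t\|g_t\|-3cG_tr_t.$$
The two subtracted terms satisfy
$$\begin{aligned}
\ell G_tr_t\|g_t\|&\le\tfrac12p_t\|g_t\|^2+\tfrac12\ell^2r_t^2(\sigma_0^2+KG_t^2)\le\tfrac12p_t\|g_t\|^2+\tfrac16G_t^2+\sigma_0^2r_t^2,\\
3cG_tr_t&\le\tfrac1{12}G_t^2+27\sigma_0^2r_t^2.
\end{aligned}$$
The first line is AM–GM, with $G_t^2/p_t=\sigma_0^2+KG_t^2$. The second is AM–GM if $c=\sigma_0$, and follows from $G_t>\epsilon$ if $c=\epsilon/36$.

Put $B=\eta L_0+28\sigma_0$. Since $a_t\ge\sigma_0$, we have shown that
$$\frac2\eta\big(F(w_t)-F(w_{t+1})\big)+Br_t^2\ \ge\ \frac{2\langle\nabla_t,g_t\rangle-\frac14G_t^2-\frac12p_t\|g_t\|^2}{a_t}.$$

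Sum over $t\le N$ and take expectations. On the left, telescope and use Fact 11 with $W_{N-1}\le T\nu^2$. On the right, use Lemma 4, which applies because $\{t\le N\}\in\mathcal F_{t-1}$, and then Lemma 6. As $1-\frac14-\frac23=\frac1{12}$, the result is
$$\mathbb E\sum_{t\le N}\frac{\frac1{12}G_t^2+\frac12p_t\|g_t\|^2}{a_t}\ \le\ \frac{2\Delta}\eta+B+B\log\Big(1+\frac{T\nu^2}{b_0^2}\Big)+\frac{\sigma_0^2+4\sigma_1^2R^2}{a_0}.$$
The lemma follows from $\nu^2\le\sigma_0^2+KG_1^2$ and $\sigma_0^2/a_0\le\sigma_0$. ∎

### B.2 From descent to convergence

*Proof of Proposition 9.* We may assume $G_1>0$, and then $H>0$. Fix $\epsilon\in(0,G_1)$ and let $\mathcal E=\{\min_{t\le T}G_t>\epsilon\}$.

On $\mathcal E$, either $N=T$ or $W_N>T\nu^2$. In both cases $M:=N+W_N/\nu^2\ge T$. For $t\le N$ we have $G_t>\epsilon$, $\ p_t\ge\epsilon^2/\nu^2$ and $a_t\le a_0+\sqrt{W_N}\le a_0+\nu\sqrt M$. Hence, on $\mathcal E$,
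$$Z\ \ge\ \frac{\epsilon^2M}{a_0+\nu\sqrt M}\ \ge\ \frac{\epsilon^2T}{a_0+\nu\sqrt T}.$$
Markov's inequality and Lemma 8 give
$$\Pr[\mathcal E]\ \lesssim\ \frac{a_0+\nu\sqrt T}{\epsilon^2T}\Big(H+\frac{\sigma_1^2R^2}{a_0}\Big).$$

Now $c\le\nu\le\sigma_0+\sqrt K\epsilon\le37\sqrt Kc$. So $a_0+\nu\sqrt T$ is at most $b_0+2(\sigma_0+\sqrt K\epsilon)\sqrt T$, and also at most $38\sqrt{KT}\,a_0$. Use the first bound on the term with $H$ and the second on the term with $R$. For an absolute constant $C\ge1$,
$$\Pr[\mathcal E]\le C\left(\frac{\sigma_0H+\sigma_1^2\sqrt KR^2}{\epsilon^2\sqrt T}+\frac{b_0H}{\epsilon^2T}+\frac{\sqrt KH}{\epsilon\sqrt T}\right).$$
This also holds for $\epsilon\ge G_1$, where $\mathcal E$ is empty. Taking $\epsilon^2$ to be $9C^2$ times the right side of (2) makes each of the three contributions at most $\delta/3$. ∎

### B.3 Choosing the window

*Proof of Theorem 1.* Let $n=\lfloor2+8\sigma_1^2\rfloor\ge8\sigma_1^2$. Then $n\eta L_1\le1$, so Assumption 2 shows that $(n,2,n\eta L_0)$ is a window. Also $\eta L_1\le1/(2K)\le1/\sqrt{3K}$. Apply Proposition 9. ∎

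*Proof of Theorem 3.* By Definition 2, $(n,\,c_k,\,\max\{c_k'(n\eta)^{k-1},L_0n\eta\})$ is a window. Apply Proposition 9. ∎

## C Recovering the bounds of Faw et al.

We compare with the two theorems stated in [FRCS23, Section 4], which hold up to constants. Their appendix also records numerical constants and a conditional version phrased through their stopping time; we do not reproduce these. We read their $\log g(T)$ as $\log(e+g(T))$, since otherwise their function $h(T)$ becomes negative for large $b_0$.

**The statements.** Both theorems fix $\theta_1,\dots,\theta_4\in(0,1)$ with sum $\theta<1$ (their $\varepsilon,\dots,\varepsilon'''$), and their step sizes satisfy $\eta L_1\le2\theta_2/(4+\sigma_1^2)$. The first assumes $\sigma_1\le1-\theta$, and the second assumes Definition 2. After discarding nonnegative terms, each of their bounds is at least

$$\frac{\sigma_0h}{\delta^2\sqrt T}+\frac{\sigma_1\sqrt K\,h^2}{\delta^{5/2}\sqrt T}+\frac{b_0h+h^2}{\delta^2T}. \tag{4}$$

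With $m=\sigma_0+\eta L_0$, the quantity $h$ in the first theorem satisfies
$$h\gtrsim h_0:=\Delta/\eta+m\log(e+KTm/b_0).$$
In the second, where it is called $\widetilde h$, it satisfies
$$h\gtrsim h_0+\sigma_1^3\Big[c_kG_1+(c_k'\eta^{k-1}+L_0\eta)\big(4(k+1)c_k^3\sigma_1^3\big)^{k-1}\Big].$$
Since $K/T\le1/T+\sigma_1\sqrt{K/T}$, the right side of (2) is at most a constant times (4) once $H\lesssim h$ and $\sigma_1R^2\lesssim h^2$.

**The bound on $H$.** Apply Fact 10 to a step of length $\eta$ from $w_1$ along $-\nabla_1$. This gives $G_1\le2\Delta/\eta+\eta L_0$, so $\sigma_0^2+KG_1^2\le K(m+2\Delta/\eta)^2$. For $m>0$ it follows that
$$H\le\frac\Delta\eta+2m\log\Big(e+\frac{KTm}{b_0}\Big)+2m\log\Big(1+\frac{2\Delta}{\eta m}\Big)\le5h_0.$$
For $m=0$ we have $H=h_0$.

**The first theorem.** Its hypotheses imply $\eta L_1\le(1-\sigma_1)/2$. Therefore
$$\eta L_1(2+8\sigma_1^2)\le(1-\sigma_1)(1+4\sigma_1^2)=1-\sigma_1(1-2\sigma_1)^2\le1.$$
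So Theorem 1 applies, with $R\le4\Delta/\eta+12\eta L_0\le12h_0$.

**The second theorem.** Its step sizes satisfy $\eta L_1\le2/(3+K)\le1/\sqrt{3K}$.

- If $\sigma_1>1/2$, apply Theorem 3. There $n\le6c_k^2\sigma_1^2\le4(k+1)c_k^3\sigma_1^3$. Hence $\sigma_1^3R\lesssim h$, and so $\sigma_1R^2\lesssim h^2$.
- If $\sigma_1\le1/2$, then $(2,2,2\eta L_0)$ is a window, because $\eta L_1\le1/2$. Proposition 9 applies with $R=2G_1+2\eta L_0\le4h_0$.

In every case $H\lesssim h$ and $\sigma_1R^2\lesssim h^2$, so both theorems follow. ∎
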